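# Limiting control of partially observable random walks as the discount factor tends to one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partially observable (PO) additive-noise systems

$$x_{t+1}=x_t+n^{-1/2}b(n^{-1/2}x_t,a_t)+\xi_t,\qquad y_t=Cx_t+n^{-1/2}g(n^{-1/2}x_t)+\eta_t,$$

with discount factor $e^{-1/n}$ and a compact action set. The functions $b,g$ and the cost are bounded and uniformly continuous. The noises have positive $C^1$ densities with finite Fisher information, and $\xi_t$ is centered with finite variance.

We prove that the normalized optimal costs converge as $n\to\infty$. For a finite action set, the limit is the value of a PO diffusion whose controller also chooses the quality of the observations, from a compact convex set of information matrices.

Suppose next that $g=0$ and that the state consists of a measured part and a hidden part, driven by independent noises. Then the usual diffusion approximation gives the correct limit for all data if and only if the noise driving the measured part is Gaussian, whatever the observation noise. Finally, we give an example in which policies that hold each action for $m_n\to\infty$ steps are far from optimal, however slowly $m_n$ grows.

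**Keywords:** Partially observable control systems; discounted cost; diffusion approximation; Fisher information; hidden Markov models.

## 1 Introduction

This paper concerns a sequence of partially observable (PO) control systems

$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t,\qquad t=0,1,\dots,\tag{1.1}$$

whose coefficients converge as $n\to\infty$. Hernández-Lerma and Romera [8] proposed to study such a sequence through its *limiting system*, for a fixed discount factor $\alpha$. Convergence theorems and error bounds for that problem can be found in [4, 11]. We ask what replaces the limiting system when $\alpha$ tends to 1 with $n$.

If the noises have finite Fisher information, changing the coefficients by $\varepsilon$ changes the law of the first $T$ steps by $O(\varepsilon\sqrt T)$ in total variation. Thus the limiting system predicts the normalized value of a bounded cost as long as $\varepsilon^2=o(1-\alpha)$. We solve the problem at the critical scale $\varepsilon^2\approx1-\alpha$, when the limiting system is a random walk with a linear sensor,

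$$x_{t+1}=x_t+\xi_t,\qquad y_t=Cx_t+\eta_t,\tag{1.2}$$

and

$$F_n(x,a)=x+n^{-1/2}b(n^{-1/2}x,a),\qquad G_n(x)=Cx+n^{-1/2}g(n^{-1/2}x),\qquad \alpha_n=e^{-1/n}.\tag{1.3}$$

We obtain three results. All assume bounded, uniformly continuous data, positive $C^1$ noise densities with finite Fisher information, and centered state noise with finite variance (Assumption 2.2).

The first (Theorem 2.3) is that the optimal cost, taken over **all** policies, converges. For finitely many actions the limit is the value of a PO diffusion with a new control set $\mathcal K$. This set records the action frequencies and the Fisher information that can be achieved together by adaptive experiments on (1.2).

The second (Theorem 2.5) treats a state $x=(x^1,x^2)$ with independent noises $\xi^1,\xi^2$ and observations $y_t=x^1_t+\eta_t$. After scaling, $\eta_t$ disappears, and the usual approximation is a diffusion whose first component is observed exactly. We show that this approximation is correct for all data *if and only if $\xi^1_t$ is Gaussian*. Otherwise the controller has an additional observation channel, which is not a function of the limiting path.

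The third (Theorem 2.6) shows that $\mathcal K$ cannot be computed one action at a time. In an example, the optimal cost is close to 0, while policies that hold each action for a growing number of steps cost at least about 1.

The closest earlier work deals with $C=0$. In that case Goggin [7] found that the limiting filter depends on the observation noise through its Fisher information, while the state noise enters only through its covariance; see also [14]. Banerjee and Gurvich [2] extended this to a range of noise levels in a scalar linear filtering model. Their range excludes observation noise of the size of one state increment, which is our case $C\ne0$. For an exactly observed, uncontrolled random walk, an additional Brownian motion is known to appear in limits of likelihood ratios [10]. Limits governed by Fisher information are also known for bandit problems [1].

Diffusion approximations for PO control go back to Kushner and Runggaldier [12]. Discrete schemes for a given PO diffusion, and the near optimality of piecewise constant controls, are treated in [5, 13, 15]. We know of no earlier identification of the limit for $C\ne0$ and general noise. The difficulty is that the information about the drift then passes through a second hidden process, which moves at the sampling rate and to which the controller can react.

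In §2 we state the assumptions and the three theorems. They are proved in §3, §4 and §5. Some limitations are discussed in §6.

## 2 The PO system and its limit

We first fix some notation.

**Remark 2.1.** *(a) $\mathbb P(A)$ is the set of probability measures on $A$, and $\|\mu-\mu'\|_{TV}:=\sup_B|\mu(B)-\mu'(B)|$. Symmetric matrices are ordered as quadratic forms. The standard normal distribution function is $\Phi$.*

*(b) Discrete time is denoted by $t$ and continuous time by $\tau$. A* seed *is a uniform random variable on $[0,1]$, independent of the initial state, the noises and all other seeds.*

The following conditions are in force throughout.

**Assumption 2.2.**

(a) *The state is in $\mathbb R^d$, the observation is in $\mathbb R^k$, and $C$ is a $k\times d$ matrix. The action set $A$ is a compact metric space. The functions $b,g$ and the cost $c:\mathbb R^d\times A\to\mathbb R$ are bounded and uniformly continuous.*

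(b) *$\{\xi_t\}$ and $\{\eta_t\}$ are independent i.i.d. sequences. The initial state is $x_0=n^{1/2}X_0$, where $X_0$ is independent of the noises and has a fixed law $\varphi$.*

(c) *$\xi_t$ has mean zero and a finite covariance matrix $\Sigma$.*

(d) *$\xi_t$ and $\eta_t$ have positive $C^1$ densities $p$ and $q$. The scores $s_p:=-\nabla p/p$ and $s_q:=-\nabla q/q$ satisfy $E|s_p(\xi_t)|^2+E|s_q(\eta_t)|^2<\infty$.*

No moment of $\eta_t$ is required. Integration by parts shows that the scores are centered and that $E[\xi_ts_p(\xi_t)^\top]=I$.

**The PO control problem.** A policy $\pi$ chooses $a_t$ as a measurable function of $y_0,\dots,y_t$ and a seed. For the system (1.1), (1.3), let

$$V_n(\pi):=(1-\alpha_n)\sum_{t=0}^\infty\alpha_n^t\,E_n^\pi\,c(n^{-1/2}x_t,a_t),\qquad V_n^*:=\inf_\pi V_n(\pi).\tag{2.1}$$

By Fubini's theorem, the seed does not affect $V_n^*$.

**Experiments on the limiting system.** Let $A$ be finite, and let $\Pi$ be the orthogonal projection onto the range of $C$. In the system (1.2) put

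$$u_t:=\Pi\eta_t,\qquad e_t:=y_t-\Pi y_t=\eta_t-u_t,\qquad D_t:=\Pi(y_{t+1}-y_t)=C\xi_t+u_{t+1}-u_t.$$

The vector $O_t:=(e_0,\dots,e_t,D_0,\dots,D_{t-1})$ is observable and does not depend on $x_0$. Define the following vectors in $\mathbb R^N$, where $N:=d+k+d|A|$:

$$h_t:=\Big(\xi_t,\ s_q(\eta_t),\ \big(1_{\{a_t=a\}}s_p(\xi_t)\big)_{a\in A}\Big),\qquad \theta(x):=\Big(0,\ g(x),\ \big(b(x,a)\big)_{a\in A}\Big).\tag{2.2}$$

Let $\Gamma(a)$ be the covariance of $h_t$ when $a_t\equiv a$. For a measure $\lambda$ on $A$ write $\Gamma(\lambda):=\sum_a\lambda(a)\Gamma(a)$.

An *$m$-step experiment* chooses $a_t$, for $t<m$, as a function of $O_t$ and a seed $U$. Its *characteristic* is the pair $\kappa=(\lambda,M)$ given by

$$\lambda(a):=\frac1m\sum_{t<m}P(a_t=a),\qquad M:=\frac1m\operatorname{Cov}\Big(E\Big[\sum_{t<m}h_t\,\Big|\,U,O_{m-1}\Big]\Big).\tag{2.3}$$

Thus $\theta^\top M\theta$ is the Fisher information per step about a small perturbation in the direction $\theta$. As noted in §3, $\sum_{t<m}h_t$ has covariance $m\Gamma(\lambda)$. Hence $\kappa$ belongs to the compact convex set

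$$\mathbb K:=\{(\lambda,M):\lambda\in\mathbb P(A),\ 0\le M\le\Gamma(\lambda)\}.$$

Let $\mathcal C$ be the set of characteristics of all experiments, of all lengths, and let $\mathcal K$ be its closed convex hull. The set $\mathcal K$ depends only on $p,q,C$ and $A$.

**The diffusion problem.** Let $\mathcal S\subset\mathbb K$ be nonempty. We use controls in the wide sense of Fleming and Pardoux [6]. An *$\mathcal S$-control* consists of a probability space carrying:

- a filtration $(\mathcal F_\tau)$, an $N$-dimensional $(\mathcal F_\tau)$-Brownian motion $B$, and a progressively measurable $\mathcal S$-valued process $\kappa_\tau=(\lambda_\tau,M_\tau)$;
- a variable $X_0$ with law $\varphi$, such that $CX_0$ is $\mathcal F_0$-measurable and $X_0$ is conditionally independent of $\mathcal F_\infty$ given $CX_0$;
- an $N$-dimensional Brownian motion $B'$, independent of $(X_0,\mathcal F_\infty)$.

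Put

$$\widehat H_\tau:=\int_0^\tau M_s^{1/2}dB_s,\qquad H_\tau:=\widehat H_\tau+\int_0^\tau(\Gamma(\lambda_s)-M_s)^{1/2}dB'_s,\tag{2.4}$$

and let $X_\tau$ be $X_0$ plus the first $d$ coordinates of $H_\tau$. The cost $\Psi$ of the control is defined by

$$\Lambda_\tau:=\exp\Big(\int_0^\tau\theta(X_s)\cdot dH_s-\frac12\int_0^\tau\theta(X_s)^\top\Gamma(\lambda_s)\theta(X_s)\,ds\Big),\tag{2.5}$$

$$\Psi:=E\int_0^\infty e^{-\tau}\Lambda_\tau\sum_ac(X_\tau,a)\lambda_\tau(a)\,d\tau.\tag{2.6}$$

Let $\mathcal V(\mathcal S)$ be the infimum of $\Psi$ over all $\mathcal S$-controls.

By Girsanov's theorem, under the measure with density $\Lambda$ the state $X$ has drift $\sum_a\lambda_\tau(a)b(X_\tau,a)$ and covariance $\Sigma$. The observation $\widehat H$ has drift $M_\tau\theta(X_\tau)$ and covariance $M_\tau$. Our first result is as follows.

**Theorem 2.3.** *Suppose that Assumption 2.2 holds.*

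(a) *If $A$ is finite, then $\lim_nV_n^*=\mathcal V(\mathcal K)$, and this value is attained by a $\mathcal K$-control.*

(b) *For any compact $A$, $\lim_nV_n^*$ exists. It is the limit of the values in (a) along any sequence of finite $\varepsilon_j$-nets of $A$ with $\varepsilon_j\to0$.*

**Example 2.4.** If $C=0$, then $O_t=(\eta_0,\dots,\eta_t)$. Every experiment has $M=\operatorname{diag}(0,I_q,0)$, where $I_q$ is the Fisher information matrix of $q$. The limiting observation is therefore $dY=g(X)d\tau+I_q^{-1/2}dW$, as in Goggin's filtering result [7]. The next two theorems show that the case $C\ne0$ is quite different.

**A state with a measured part.** Consider the following special structure.

**Hypothesis A.** *The set $A$ is finite, $1\le k<d$, $x=(x^1,x^2)\in\mathbb R^k\times\mathbb R^{d-k}$, $Cx=x^1$ and $g=0$. The two parts of $\xi_t=(\xi^1_t,\xi^2_t)$ are independent.*

Write $b=(b^1,b^2)$. Let $\Sigma_i$, $s_i$ and $I_i$ be the covariance, the score and the Fisher information matrix of $\xi^i_t$. Now $D_t=\xi^1_t+\eta_{t+1}-\eta_t$, and we put

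$$J_m:=\frac1m\operatorname{Cov}\Big(E\Big[\sum_{t<m}s_1(\xi^1_t)\,\Big|\,D_0,\dots,D_{m-2}\Big]\Big).\tag{2.7}$$

This is the Fisher information per step about the drift of a random walk observed in noise. (Compare [3] for hidden Markov models.)

For a matrix $J'$ with $\Sigma_1^{-1}\le J'\le I_1$, consider the ordinary PO diffusion

$$\begin{aligned}dX^i&=b^i(X,a)\,d\tau+\Sigma_i^{1/2}dW^i\qquad(i=1,2),\\ dY&=(J'-\Sigma_1^{-1})^{1/2}\,b^1(X,a)\,d\tau+dW^3.\end{aligned}\tag{2.8}$$

Here $W^1,W^2,W^3$ are independent, the $A$-valued control is progressively measurable for the filtration of $(X^1,Y)$, and solutions are defined by a change of measure. Let $\mathcal V[J']$ be the infimum of $E\int_0^\infty e^{-\tau}c(X_\tau,a_\tau)d\tau$. If $J'=\Sigma_1^{-1}$, then $Y$ is pure noise, and (2.8) is the *usual diffusion approximation*.

**Theorem 2.5.** *Suppose that Assumption 2.2 and Hypothesis A hold.*

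(a) *The limit $J:=\lim_mJ_m$ exists, and $\Sigma_1^{-1}\le J\le I_1$. Moreover, $J=\Sigma_1^{-1}$ if and only if $\xi^1_t$ is Gaussian.*

(b) *We have*
$$\mathcal V[I_1]\le\lim_nV_n^*\le\mathcal V[J]\le\mathcal V[\Sigma_1^{-1}].$$
*If $b^1$ does not depend on the action, then $\lim_nV_n^*=\mathcal V[J]$.*

(c) *For given noise laws, $\lim_nV_n^*=\mathcal V[\Sigma_1^{-1}]$ for all $A,b,c,\varphi$ if and only if $\xi^1_t$ is Gaussian.*

When the action enters the measured drift, the controller may gain by timing it according to the latest observations. This gain can be decisive.

**Theorem 2.6.** *For each $\varepsilon\in(0,1)$ there is a system satisfying Assumption 2.2, with $d=k=2$, four actions and $c\ge0$, such that:*

(a) *$\lim_nV_n^*\le\varepsilon$;*

(b) *if $\pi_n$ changes its action only at multiples of an integer $m_n$, and $m_n\to\infty$, then $\liminf_nV_n(\pi_n)\ge1-\varepsilon$.*

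## 3 Proof of Theorem 2.3

Until the last proof of this section, $A$ is finite. In discrete time, $P$ and $E$ refer to the limiting system (1.2). For part (a) we must verify:

(i) $\liminf_nV_n^*\ge\mathcal V(\mathcal K)$.

(ii) $\limsup_nV_n^*\le\mathcal V(\mathcal K)$.

(iii) The infimum $\mathcal V(\mathcal K)$ is attained.

To prove (i) we shall reveal $Cx_t$ to the controller every $m$ steps. To prove (ii) the controller will restart its experiment every $m$ steps. The main point, Lemma 3.6, is that these two operations give the same characteristics as $m\to\infty$. We begin with four more standard lemmas.

Call the actions *nonanticipating* if $a_t$ is a function of $X_0$, seeds, and $\eta_0,\xi_0,\dots,\xi_{t-1},\eta_t$. Write $h_t=h'_t+h''_t$ with $h'_t:=(0,s_q(\eta_t),0)$. Then $h'_0,h''_0,h'_1,\dots$ are martingale differences, and the conditional covariances of $h'_t$ and $h''_t$ add up to $\Gamma(a_t)$.

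**Lemma 3.1.** *The variables $m^{-1}|h_j+\dots+h_{j+m-1}|^2$, for all $j,m$ and all nonanticipating actions, are uniformly integrable.*

**Proof.** Write each of $\xi_t$, $s_p(\xi_t)$ and $s_q(\eta_t)$ as a bounded centered function of the noise plus a centered remainder of $L^2$ norm at most $\varepsilon$. The remainders contribute a martingale of $L^2$ norm $O(\varepsilon\sqrt m)$. The bounded parts contribute a martingale with fourth moment $O(m^2)$, by Burkholder's inequality. ∎

A *triple* $(X_0,H,L)$ consists of a variable $X_0$ with law $\varphi$, a process $L_\tau=\int_0^\tau\lambda_sds$ with $\lambda_s\in\mathbb P(A)$, and a continuous process $H$ with $H_0=0$. We require $H$ to be a martingale with bracket $\Gamma(L_\tau)$ in the filtration generated by the triple. Every control gives a triple, and (2.5)–(2.6) define the cost $\Psi$ of any triple.

For integers $T$ and $1/\delta$, write $\Delta_jH:=H_{(j+1)\delta}-H_{j\delta}$ and $\theta_j:=\theta(X_{j\delta})$. With sums over $j<T/\delta$, put

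$$\Psi^{\delta,T}:=E\Big[\exp\Big(\sum_j\big(\theta_j\cdot\Delta_jH-\tfrac12\theta_j^\top\Gamma(\Delta_jL)\theta_j\big)\Big)\sum_{j,a}e^{-j\delta}c(X_{j\delta},a)\Delta_jL(a)\Big].\tag{3.1}$$

This depends only on the law of $(X_0,(\Delta_jH,\Delta_jL)_{j<T/\delta})$, which we call the *grid law*.

**Lemma 3.2.** (a) *The integrand in (3.1) is a continuous function of the grid variables. For fixed $T$ it is bounded in $L^2$, uniformly over $\delta$ and over triples.*

(b) *For each $\varepsilon>0$ there are $T$ and $\delta_0$ such that $|\Psi-\Psi^{\delta,T}|\le\varepsilon$ for all $\delta\le\delta_0$ and all triples.*

(c) *If triples converge in law to a triple, then their costs converge.*

**Proof.** Both $\Lambda_T$ and the exponential in (3.1) are stochastic exponentials with uniformly bounded brackets. They therefore have mean one and bounded second moments, which gives (a).

Times after $T$ contribute at most $\|c\|_\infty e^{-T}$ to (2.6), and for earlier times $\Lambda_\tau$ can be replaced by $\Lambda_T$. In every triple, $X-X_0$ is a Brownian motion with covariance $\Sigma$. By uniform continuity and Itô's isometry, the difference of the two exponents tends to 0 in $L^1$ as $\delta\to0$, uniformly over triples. The same holds for the two accumulated costs. With the $L^2$ bounds this proves (b). Part (c) follows from (a) and (b). ∎

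We shall use two standard facts about martingales $Z^n$ that make $O(n)$ steps per unit time. Suppose that the conditional variance of each step is $O(1/n)$, and that the squared steps multiplied by $n$ are uniformly integrable. Then $\{Z^n\}$ is tight and its limits are continuous [9, Theorem VI.4.13 and Proposition VI.3.26]. Secondly, if $|Z^n_\tau|^2$ and $\langle Z^n\rangle_\tau$ are uniformly integrable, then the martingale identities for $Z^n$ and $Z^n(Z^n)^\top-\langle Z^n\rangle$ pass to weak limits. One tests them against bounded continuous functions of adapted variables.

**Lemma 3.3.** *Let $\pi_n$ be any policies, applied to (1.2), and put*

$$H^n_\tau:=n^{-1/2}\sum_{t<\lfloor n\tau\rfloor}h_t,\qquad L^n_\tau:=n^{-1}\sum_{t<\lfloor n\tau\rfloor}\delta_{a_t}.$$

*Then $(X_0,H^n,L^n)$ is tight and every weak limit is a triple. Along a convergent subsequence, $V_n(\pi_n)$ tends to the cost of that triple.*

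**Proof.** The first assertion follows from Lemma 3.1 and the facts just recalled.

Fix an integer $T$ and put $X^n_t:=n^{-1/2}x_t$. The law of the first $nT$ steps of the $n$th system has the following density with respect to (1.2):

$$\Lambda^n=\prod_{t<nT}\frac{q(\eta_t-n^{-1/2}g(X^n_t))}{q(\eta_t)}\cdot\frac{p(\xi_t-n^{-1/2}b(X^n_t,a_t))}{p(\xi_t)}.$$

We use Le Cam's expansion, as in [17, Theorem 7.2]. Write the $2nT$ factors, in order, as $(1+\rho_i)^2$. Let $\ell_i$ be the corresponding term $n^{-1/2}\theta(X^n_t)\cdot h'_t$ or $n^{-1/2}\theta(X^n_t)\cdot h''_t$. Let $E_i$ denote conditional expectation given everything that precedes the $i$th noise variable.

The functions $\sqrt p$ and $\sqrt q$ have gradients in $L^2$, so their translates are differentiable in $L^2$. Consequently

$$E_i(2\rho_i-\ell_i)^2=o(1/n),\qquad E_i\ell_i=0,\qquad 2E_i\rho_i=-E_i\rho_i^2,$$

where the first bound is uniform and deterministic. The variables $n\rho_i^2$ are uniformly integrable. Hence $\max_i|\rho_i|$ and $\sum_i(\rho_i^2-E_i\rho_i^2)$ tend to 0 in probability. Expanding the logarithm gives

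$$\begin{aligned}\log\Lambda^n&=\sum_i\big(\ell_i-\tfrac12E_i\ell_i^2\big)+o_P(1)\\&=\sum_{t<nT}\Big(n^{-1/2}\theta(X^n_t)\cdot h_t-\frac1{2n}\theta(X^n_t)^\top\Gamma(a_t)\theta(X^n_t)\Big)+o_P(1).\end{aligned}$$

Let $c^n:=(1-\alpha_n)\sum_{t<nT}\alpha_n^tc(X^n_t,a_t)$. Freeze $X^n$ at the times $\lfloor nj\delta\rfloor$ in the last sum and in $c^n$. As in Lemma 3.2, the $L^1$ errors vanish when $n\to\infty$ and then $\delta\to0$. Thus $(\Lambda^n,c^n)$ converges in law to $\Lambda_T$ and the accumulated cost of the limiting triple on $[0,T]$.

Since $E\Lambda^n=1=E\Lambda_T$, the $\Lambda^n$ are uniformly integrable, and $E[\Lambda^nc^n]$ converges. Finally, $|V_n(\pi_n)-E[\Lambda^nc^n]|\le\|c\|_\infty e^{-T}$. ∎

A control is *simple*, with mesh $\delta$, if $\kappa$ takes finitely many values and, for a seed $U$ and Borel functions $f_j$,

$$\kappa_\tau=f_j(CX_0,U,\Delta_0\widehat H,\dots,\Delta_{j-1}\widehat H)\qquad\text{for }j\delta\le\tau<(j+1)\delta.\tag{3.2}$$

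Let $\Theta\subset\mathbb R^N$ be the span of the first $d$ coordinate vectors and of all the vectors $\theta(x)$. Let $\mathcal S^\varepsilon$ be the set of points of $\mathbb K$ within distance $\varepsilon$ of $\mathcal S$.

**Lemma 3.4.** (a) *$\mathcal V(\mathcal S^\varepsilon)\to\mathcal V(\mathcal S)$ as $\varepsilon\to0$.*

(b) *Let $\varepsilon,T,\delta_0$ be as in Lemma 3.2(b). There is a simple $\mathcal S$-control, with mesh $\delta\le\delta_0$, such that $\Psi^{\delta,T}\le\mathcal V(\mathcal S)+2\varepsilon$.*

(c) *Replacing $\mathcal S$ by its closed convex hull does not change $\mathcal V(\mathcal S)$.*

(d) *Suppose that for each $(\lambda,M)\in\mathcal S$ there is $(\lambda,M')\in\mathcal S'$ with $M\le M'$ as quadratic forms on $\Theta$. Then $\mathcal V(\mathcal S')\le\mathcal V(\mathcal S)$.*

**Proof.** Let $\kappa$ and $\tilde\kappa$ be controls with the same $X_0,B,B'$. If $E\int_0^T|\kappa_\tau-\tilde\kappa_\tau|d\tau$ is small, their grid variables are close in probability. This follows from Itô's isometry and the continuity of the matrix square root. The grid variables of all controls are tight, so Lemma 3.2 makes the two costs close, uniformly. Part (a) follows by moving $\kappa_\tau$ to a nearest point of a finite $\varepsilon$-net of $\mathcal S$.

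(b) Take an $\mathcal S$-control of cost less than $\mathcal V(\mathcal S)+\varepsilon$. On each interval of a fine grid, replace $\kappa$ by its average over the preceding interval, moved to a nearest point of a fine finite net of $\mathcal S$. The value on the first interval is arbitrary. By the first paragraph the cost remains below $\mathcal V(\mathcal S)+\varepsilon$, and we may take the mesh $\delta\le\delta_0$.

Denote the successive values by $\kappa_j=(\lambda_j,M_j)$. Given $(CX_0,\kappa_0,\Delta_0\widehat H,\dots,\kappa_j)$, the increment $\Delta_j\widehat H$ is $N(0,\delta M_j)$. The conditional law of $\kappa_j$ given the preceding entries can be realized with a seed. Hence a rule (3.2) reproduces the law of this whole sequence. Given the sequence, $X_0$ has law $\varphi(\cdot\,|CX_0)$, and the $\Delta_j(H-\widehat H)$ are independent $N(0,\delta(\Gamma(\lambda_j)-M_j))$ variables, independent of $X_0$. So the grid law is reproduced too.

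(c) By (a) it suffices to treat the convex hull. Apply (b) to it. Each value of the resulting simple control is a finite convex combination of points of $\mathcal S$. Use those points successively within the grid interval, for proportional lengths of time. This gives an $\mathcal S$-control with the same grid law, and Lemma 3.2(b) applies.

(d) Let $R$ be the orthogonal projection onto $\Theta$. Formula (3.1) involves $\Delta_jH$ only through $R\Delta_jH$. Take a simple $\mathcal S$-control as in (b). Whenever it prescribes $(\lambda,M)$, use $(\lambda,M')$ instead.

The projected observation increment then has the law of $RG+G'$, where $G\sim N(0,\delta M)$ and $G'\sim N(0,\delta R(M'-M)R)$ are independent. With a new seed, draw $G$ from its conditional law given this sum, and feed $G$ to the rule (3.2). The resulting $\mathcal S'$-control has the same law of $(X_0,(R\Delta_jH,\Delta_jL)_j)$. ∎

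We now come to the main step. The next lemma says that the hidden sensor noise forgets its past, conditionally on the observations. Results of this kind are due to van Handel [18]. We give a direct proof, using the idea of cluster swapping from Sheffield [16].

**Lemma 3.5.** *As $j\to\infty$,*

$$\beta_j:=E\big\|\operatorname{Law}(u_0,u_j|O_j)-\operatorname{Law}(u_0|O_j)\otimes\operatorname{Law}(u_j|O_j)\big\|_{TV}\to0.$$

**Proof.** We may assume $C\ne0$. Let $p_C$ be the density of $C\xi_t$ on the range of $C$. Since $p$ is positive and continuous, $p_C$ is bounded away from 0 on bounded sets. Given $O_j$, the density of $u=(u_0,\dots,u_j)$ is proportional to

$$\prod_{t\le j}q(u_t+e_t)\prod_{t<j}p_C(D_t-u_{t+1}+u_t).$$

Let $u'$ be a conditionally independent copy of $u$ given $O_j$. For $t<j$ put

$$\begin{aligned}w_t&:=p_C(D_t-u_{t+1}+u_t)\,p_C(D_t-u'_{t+1}+u'_t),\\ \tilde w_t&:=p_C(D_t-u'_{t+1}+u_t)\,p_C(D_t-u_{t+1}+u'_t).\end{aligned}$$

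Given $(O_j,u,u')$, mark each $t<j$ independently with probability $(w_t\wedge\tilde w_t)/w_t$. On the event that the first mark is at $t$, the conditional density of $(u,u')$ is proportional to

$$\prod_{s\le j}q(u_s+e_s)q(u'_s+e_s)\cdot\prod_{s<t}(w_s-w_s\wedge\tilde w_s)\cdot(w_t\wedge\tilde w_t)\cdot\prod_{t<s<j}w_s.$$

This expression is unchanged when $u_s$ and $u'_s$ are exchanged for all $s>t$. So, given $O_j$, the pairs $(u_0,u_j)$ and $(u_0,u'_j)$ have the same distribution on the event that a mark exists. Hence $\beta_j\le P(\text{no mark})$.

Call $t$ *good* if $w_t$ and the norms of $D_t,u_t,u_{t+1},u'_t,u'_{t+1}$ are all at most $R$. Both $(O_j,u)$ and $(O_j,u')$ have the original law. Therefore $P(t\text{ is not good})\le\epsilon(R)$, where $\epsilon(R)\to0$ as $R\to\infty$, independently of $t$ and $j$. A good $t$ is marked with probability at least some $\pi_R>0$. By Markov's inequality,

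$$P(\text{no mark})\le2\epsilon(R)+(1-\pi_R)^{j/2}.$$

Let $j\to\infty$ and then $R\to\infty$. ∎

An *informed* $m$-step experiment uses actions $a_t=f_t(U,u_0,O_t)$. Its characteristic is defined by (2.3), except that one conditions on $(U,O_{m-1},u_0,u_{m-1},\xi_{m-1})$.

**Lemma 3.6.** *There are numbers $\varepsilon_m\to0$ such that the characteristic of every informed $m$-step experiment is within $\varepsilon_m$ of that of an ordinary one. If the informed experiment uses one fixed action, so does the ordinary one.*

**Proof.** Fix $j$, let $m>2j+1$, and put $l:=m-1-j$. Define

$$O^-:=O_j,\qquad N^\circ:=(\eta_j,\xi_j,\dots,\xi_{l-1},\eta_l),\qquad O^+:=(e_l,\dots,e_{m-1},D_l,\dots,D_{m-2}).$$

These three vectors determine $O_{m-1}$. The noise variables are independent, and $N^\circ$ shares only $\eta_j$ and $\eta_l$ with the two end segments. Hence, given $(U,O^-,N^\circ,O^+)$, the variables $u_0$ and $u_{m-1}$ are independent, with laws $\operatorname{Law}(u_0|O^-,u_j)$ and $\operatorname{Law}(u_{m-1}|O^+,u_l)$.

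With two new seeds, draw $\tilde u_0$ from $\operatorname{Law}(u_0|O^-)$ and $\tilde u_{m-1}$ from $\operatorname{Law}(u_{m-1}|O^+)$. Put

$$Z:=(U,O_{m-1},u_0,u_{m-1}),\qquad\tilde Z:=(U,O_{m-1},\tilde u_0,\tilde u_{m-1}).$$

By the definition of $\beta_j$ and stationarity,

$$\|\operatorname{Law}(N^\circ,Z)-\operatorname{Law}(N^\circ,\tilde Z)\|_{TV}\le2\beta_j.\tag{3.3}$$

Let $\tilde a_t:=f_t(U,0,O_t)$ for $t<j$, and $\tilde a_t:=f_t(U,\tilde u_0,O_t)$ for $t\ge j$. This is an ordinary experiment, because $\tilde u_0$ is available at time $j$. By (3.3), its action frequencies differ from the original ones by at most $2\beta_j+j/m$.

To compare the two matrices $M$ and $\tilde M$, fix a unit vector $w$. Put $Y:=m^{-1/2}\sum_{j\le t<l}w\cdot h_t$, and define $\tilde Y$ in the same way from the actions $\tilde a_t$. Conditioning also on $\xi_{m-1}$ does not change $E[Y|Z]$. Moreover, $E[\tilde Y|\tilde Z]$ is the conditional expectation of $\tilde Y$ given $O_{m-1}$ and all the seeds. The $2j+1$ omitted terms have $L^2$ norm $O(\sqrt{j/m})$, so

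$$(w^\top Mw)^{1/2}=\|E[Y|Z]\|_2+O(\sqrt{j/m}),\qquad(w^\top\tilde Mw)^{1/2}=\|E[\tilde Y|\tilde Z]\|_2+O(\sqrt{j/m}).$$

Let $Y_R$ and $\tilde Y_R$ be the truncations to $[-R,R]$. By Lemma 3.1, truncation changes these norms by an amount that tends to 0 as $R\to\infty$, uniformly. Also,

$$\|E[Y_R|Z]\|_2^2=\sup_{|F|\le R}E\big[2F(Z)Y_R-F(Z)^2\big].$$

Now $Y$ and $\tilde Y$ are the same function of $(N^\circ,Z)$ and $(N^\circ,\tilde Z)$. By (3.3), this supremum differs from its counterpart for $(\tilde Y_R,\tilde Z)$ by at most $8R^2\beta_j$. Let $m\to\infty$, then $j\to\infty$, and then $R\to\infty$. ∎

**Proof of (i).** Take any policies $\pi_n$, and a subsequence along which $V_n(\pi_n)$ tends to its lower limit. Fix $m$ and divide time into the blocks $\{im,\dots,im+m-1\}$. Let $Z_i$ be the vector $(O_{m-1},u_0,u_{m-1},\xi_{m-1})$ computed from the noise of block $i$. With $U$ the seed of $\pi_n$, put

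$$\mathcal G_i:=\sigma(U,CX_0,Z_0,\dots,Z_{i-1}).$$

The identities

$$y_t=Cx_0+u_0+D_0+\dots+D_{t-1}+e_t,\qquad Cx_m=\Pi y_{m-1}-u_{m-1}+C\xi_{m-1}$$

and their shifts show that $Cx_{im}$ and all $y_t$ with $t<im$ are $\mathcal G_i$-measurable. They also show that, given $\mathcal G_i$, the policy performs an informed experiment in block $i$. Its characteristic $\kappa_i=(\lambda_i,M_i)$ is $\mathcal G_i$-measurable. By Lemma 3.6 it lies in the compact convex set $\mathcal K^{\varepsilon_m}$.

Let $S_i$ be the sum of the $h_t$ over block $i$, and let $\widehat S_i:=E[S_i|\mathcal G_{i+1}]$. The independence of the blocks of noise gives the following facts.

- The $\widehat S_i$ are martingale differences for $(\mathcal G_i)$, with conditional covariances $mM_i$.
- Given $\mathcal G_\infty$, the variables $X_0,\ S_0-\widehat S_0,\ S_1-\widehat S_1,\dots$ are independent. The first has law $\varphi(\cdot\,|CX_0)$, and the others are centered.
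- The matrix $R_i:=\operatorname{Cov}(S_i|\mathcal G_\infty)$ is $\mathcal G_{i+1}$-measurable, and $E[R_i|\mathcal G_i]=m(\Gamma(\lambda_i)-M_i)$.

With sums over $i<\lfloor n\tau/m\rfloor$, put

$$\widehat H^n_\tau:=n^{-1/2}\sum_i\widehat S_i,\qquad K^n_\tau:=\frac mn\sum_i\kappa_i.$$

Lemma 3.1 and the conditional Jensen inequality give the uniform integrability of $|\widehat S_i|^2$, $R_i$, $|\widehat H^n_\tau|^2$ and $n^{-1}\sum_iR_i$. By the weak law for uniformly integrable martingale differences, $n^{-1}\sum_i(R_i-E[R_i|\mathcal G_i])\to0$ in $L^1$. For the same reason, $L^n_\tau$ minus the first component of $K^n_\tau$ tends to 0.

Pass to a weak limit $(X_0,H,L,\widehat H,K)$. Then $K_\tau=\int_0^\tau\kappa_sds$ with $\kappa_s=(\lambda_s,M_s)\in\mathcal K^{\varepsilon_m}$, and $L_\tau=\int_0^\tau\lambda_sds$. Let $\mathcal F_\tau:=\sigma(CX_0,\widehat H_s,K_s:s\le\tau)$. Taking left derivatives of $K$, we may assume that $\kappa$ is progressively measurable. The limit has three properties:

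1. $\widehat H$ is a continuous $(\mathcal F_\tau)$-martingale with bracket $\int M_sds$.
2. $H-\widehat H$ is a continuous martingale with bracket $\int(\Gamma(\lambda_s)-M_s)ds$, in its own filtration enlarged at time 0 by $X_0$ and $\mathcal F_\infty$.
3. $X_0$ is conditionally independent of $\mathcal F_\infty$ given $CX_0$.

The first two are limits of martingale identities. For the third, take bounded continuous $f$ and $F$, and let $\bar f(CX_0):=E[f(X_0)|CX_0]$. Then

$$E[f(X_0)F(CX_0,\widehat H^n,K^n)]=E[\bar f(CX_0)F(CX_0,\widehat H^n,K^n)].$$

This identity passes to the limit, because the law of $CX_0$ is fixed and $\bar f$ can be approximated in $L^1$ by bounded continuous functions.

By property 2, conditionally on $(X_0,\mathcal F_\infty)$ the process $H-\widehat H$ is Gaussian with independent increments. It therefore has the conditional law of the last integral in (2.4). Next, adjoin an independent Brownian motion $\tilde B$ to $(\mathcal F_\tau)$ and put

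$$B:=\int(M_s^{1/2})^+d\widehat H_s+\int Q_s\,d\tilde B_s.$$

Here $+$ denotes the pseudoinverse, and $Q_s$ is the projection onto the kernel of $M_s$. Then $B$ is a Brownian motion and $\widehat H=\int M_s^{1/2}dB_s$.

Thus $(X_0,H,L)$ has the law of the triple of a $\mathcal K^{\varepsilon_m}$-control. By Lemma 3.3,

$$\liminf_nV_n(\pi_n)\ge\mathcal V(\mathcal K^{\varepsilon_m}).$$

Let $m\to\infty$ and apply Lemma 3.4(a). ∎

**Remark 3.7.** *Let $\mathcal K_0$ be the closed convex hull of the characteristics of experiments that use one fixed action. Suppose that $\pi_n$ changes its action only at multiples of $m_n\to\infty$. Then, in all but a vanishing fraction of the blocks, the action is constant and $\mathcal G_i$-measurable. By the last assertion of Lemma 3.6, the preceding proof gives $\liminf_nV_n(\pi_n)\ge\mathcal V(\mathcal K_0)$.*

**Proof of (ii).** Fix $\varepsilon>0$, with $T$ and $\delta_0$ as in Lemma 3.2(b). By Lemma 3.4(b) and (c), there is a simple $\mathcal C$-control with mesh $\delta\le\delta_0$ and $\Psi^{\delta,T}\le\mathcal V(\mathcal K)+2\varepsilon$.

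A finite-valued Borel function on a Euclidean space agrees, outside a set of arbitrarily small probability, with one that is almost everywhere continuous. To see this, approximate its level sets by finite unions of boxes with null boundaries. Make this replacement successively for $f_0,\dots,f_{T/\delta-1}$ in (3.2), each time with respect to the current law of the arguments. By Lemma 3.2(a), we can keep $\Psi^{\delta,T}\le\mathcal V(\mathcal K)+3\varepsilon$.

Define $\pi_n$ as follows. At the start of the $j$th period, $\lfloor nj\delta\rfloor\le t<\lfloor n(j+1)\delta\rfloor$, compute

$$\kappa_j:=f_j(n^{-1/2}y_0,U,G^n_0,\dots,G^n_{j-1}).$$

During the period, run consecutive copies of an experiment with characteristic $\kappa_j$, using new seeds. Let $G^n_j$ be $n^{-1/2}$ times the sum, over these copies, of the conditional expectations in (2.3). This is a function of the observations and the seeds. Use a fixed action at time 0, at the boundedly many steps left over in each period, and after time $nT$.

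Under (1.2), and given the past, the copies in one period are i.i.d. The central limit theorem and the law of large numbers show that, given $\kappa_j=(\lambda,M)$,

$$(G^n_j,\Delta_jH^n,\Delta_jL^n)\Rightarrow(G,\,G+G',\,\delta\lambda),$$

where $G\sim N(0,\delta M)$ and $G'\sim N(0,\delta(\Gamma(\lambda)-M))$ are independent. Also $n^{-1/2}y_0\to CX_0$.

By induction on $j$ and the continuous mapping theorem, every weak limit of $(X_0,H^n,L^n)$ has the grid law of our simple control. Lemmas 3.2(b) and 3.3 give $\limsup_nV_n(\pi_n)\le\mathcal V(\mathcal K)+4\varepsilon$. ∎

**Proof of (iii).** Take a minimizing sequence of $\mathcal K$-controls, and put $K_\tau:=\int_0^\tau\kappa_sds$. The processes $(X_0,H,L,\widehat H,K)$ are tight and have properties 1–3 above. These properties pass to a weak limit, as before. The limit therefore has the law of a $\mathcal K$-control, which is optimal by Lemma 3.2(c). ∎

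**Proof of part (b).** Let $A_j$ be a finite $\varepsilon_j$-net of $A$. Given a policy, round each of its decision functions to $A_j$. This changes $b$ and $c$ by at most some $\omega_j$, where $\omega_j\to0$. We have

$$\big\|\sqrt{p(\cdot-z)}-\sqrt{p(\cdot-z')}\big\|_2^2\le\tfrac14|z-z'|^2\,E|s_p(\xi_0)|^2.$$

So the two state transition laws have Hellinger affinity $1-O(\omega_j^2/n)$ after every history. The two laws of the first $nT$ steps then have affinity $1-O(\omega_j^2T)$, and their total variation distance is $O(\omega_j\sqrt T)$.

Hence restricting the actions to $A_j$ increases $V_n^*$ by $O(\omega_j\sqrt T+e^{-T})$, uniformly in $n$. Part (b) now follows from part (a). ∎

## 4 Proof of Theorem 2.5

We first express (2.8) in the notation of Theorem 2.3. Let $M_a(J')$ be the matrix that equals

$$\begin{pmatrix}\Sigma_1&I\\I&J'\end{pmatrix}\tag{4.1}$$

on the coordinates $(\xi^1_t,\,1_{\{a_t=a\}}s_1(\xi^1_t))$ of $h_t$ and is zero elsewhere. Put $\mathcal S(J'):=\{(\delta_a,M_a(J')):a\in A\}\subset\mathbb K$.

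**Lemma 4.1.** *$\mathcal V[J']=\mathcal V(\mathcal S(J'))$.*

**Proof.** Under the reference measure for (2.8), $X^i=X^i_0+\Sigma_i^{1/2}W^i$ and $Y=W^3$. Take further independent Brownian motions $W^4,W^5,W^6$, and define $S=(S^1,S^2)$ by

$$\begin{aligned}S^1&:=\Sigma_1^{-1/2}W^1+(J'-\Sigma_1^{-1})^{1/2}W^3+(I_1-J')^{1/2}W^4,\\S^2&:=\Sigma_2^{-1/2}W^2+(I_2-\Sigma_2^{-1})^{1/2}W^5.\end{aligned}$$

For a control $a_\tau$ of (2.8), let

$$H:=\Big(X-X_0,\ I_q^{1/2}W^6,\ \Big(\int1_{\{a_\tau=a\}}dS_\tau\Big)_{a\in A}\Big).$$

Let $\widehat H$ be the part of $H$ driven by $W^1$ and $W^3$. Properties 1–3 of §3 hold with $\kappa_\tau=(\delta_{a_\tau},M_{a_\tau}(J'))$, so we have an $\mathcal S(J')$-control in law. Integrating $W^4$ and $W^5$ out of (2.5) leaves the Girsanov density of (2.8). The two costs therefore agree.

Conversely, any simple rule (3.2) can be run on this $\widehat H$, whose increments are functions of $X^1$, $Y$ and the past actions. This gives a control of (2.8) with a seed, and the seed can be fixed without increasing the cost. Lemma 3.4(b) completes the proof. ∎

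**Proof of (a).** Let $Q_m$ be the covariance of

$$E\Big[\sum_{t<m}\big(\xi^1_t,\,s_1(\xi^1_t)\big)\,\Big|\,O_{m-1}\Big].$$

The data of a block of length $m+m'$ include those of two independent blocks of lengths $m$ and $m'$. Hence $Q_{m+m'}\ge Q_m+Q_{m'}$. By Fekete's lemma, applied to quadratic forms, $Q_m/m$ converges to a matrix $Q$, and $Q_m/m\le Q$ for every $m$. In particular $J$ exists, and clearly $J\le I_1$.

The variables

$$\sum_{t<m}\xi^1_t-\sum_{t<m-1}D_t=\eta_0-\eta_{m-1}+\xi^1_{m-1}$$

are tight. So $m^{-1/2}\sum_t\xi^1_t$ is approximated in $L^2$ by truncations of the observable variable $m^{-1/2}\sum_tD_t$; here we use Lemma 3.1. Its $L^2$ distance from its own conditional expectation thus tends to 0. It follows that $Q$ is the matrix (4.1) with $J'=J$. Since $Q\ge0$, we get $J\ge\Sigma_1^{-1}$.

If $\xi^1_t$ is Gaussian, then $I_1=\Sigma_1^{-1}$, and so $J=\Sigma_1^{-1}$.

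Conversely, suppose that $J=\Sigma_1^{-1}$. Put $\zeta_t:=s_1(\xi^1_t)-\Sigma_1^{-1}\xi^1_t$. The form of $Q$ gives

$$\Big\|E\Big[\sum_{t<m}\zeta_t\,\Big|\,O_{m-1}\Big]\Big\|_2=o(\sqrt m).$$

For $w\in\mathbb R^k$, let $F:=\sum_{t<m-1}(e^{iw\cdot D_t}-Ee^{iw\cdot D_t})$. This variable is observable. Its terms are 1-dependent, so $E|F|^2\le3m$. Therefore

$$o(m)=E\Big[F\sum_{t<m}\zeta_t\Big]=(m-1)\,\big|Ee^{iw\cdot\eta_0}\big|^2\,E\big[\zeta_0e^{iw\cdot\xi^1_0}\big].$$

Thus $E[\zeta_0e^{iw\cdot\xi^1_0}]=0$ for $w$ near 0. Let $\hat p_1$ be the characteristic function of $\xi^1_0$. After integration by parts, the last identity reads $\nabla\hat p_1(w)=-\hat p_1(w)\,\Sigma_1w$. Hence $\hat p_1(w)=\exp(-w^\top\Sigma_1w/2)$ near 0. So $\xi^1_0$ has the moments of a Gaussian law, and these moments determine the law. ∎

**Proof of (b).** Since $g=0$, vectors in $\Theta$ have no component along $s_q(\eta_t)$. In every experiment, the sequence $\{\xi^2_t\}$ is independent of the observations and the actions.

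Use the fixed action $a$ for $m$ steps and let $m\to\infty$. By the proof of (a), we obtain a point $(\delta_a,M)\in\mathcal K$ with $M=M_a(J)$ on $\Theta$. Lemmas 3.4(d) and 4.1 give $\mathcal V(\mathcal K)\le\mathcal V[J]\le\mathcal V[\Sigma_1^{-1}]$.

In (2.3), conditioning also on all the $\xi^1_t$ can only increase $M$. This yields

$$M\le\sum_a\lambda(a)M_a(I_1)\quad\text{on }\Theta,\tag{4.2}$$

first for $(\lambda,M)\in\mathcal C$ and then for $(\lambda,M)\in\mathcal K$. By Lemma 3.4(c) and (d), $\mathcal V[I_1]\le\mathcal V(\mathcal K)$.

Suppose now that $b^1$ does not depend on the action. For $w\in\Theta$ we then have

$$w\cdot h_t=w_1\cdot\xi^1_t+w_2\cdot s_1(\xi^1_t)+\big(\text{terms linear in }\xi^2_t\text{ and }s_2(\xi^2_t)\big),$$

with $w_1,w_2$ independent of $a_t$. The last terms have zero conditional expectation in (2.3). The inequality $Q_m/m\le Q$ therefore gives (4.2) with $J$ in place of $I_1$. Hence $\mathcal V[J]\le\mathcal V(\mathcal K)$. Theorem 2.3 completes the proof. ∎

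**Sign models.** The following construction is used both for (c) and in §5. Let $\chi(x)$ be the first coordinate of $x^2$, truncated to $[-1,1]$. Suppose that $g=0$, $b^2=0$, $\theta(x)=\chi(x)\theta_*$ for a fixed vector $\theta_*$, and that $c$ depends on $x$ only through $\chi(x)$. Let the first coordinate of $X^2_0$ be $\sigma R$, where $\sigma=\pm1$ with equal probabilities, and let all other coordinates of $X_0$ be 0.

For fixed $T$, the probability that $\chi(X_\tau)=\sigma$ throughout $[0,T]$ tends to 1 as $R\to\infty$. Also, $\Lambda_T$ is bounded in $L^2$. So replacing $\chi(X_\tau)$ by $\sigma$ changes the cost by $o(1)$ as $R\to\infty$, uniformly over controls. We call the resulting problem the *sign model*. In it, the laws $P_\pm$ on $\mathcal F_\tau$ given $\sigma=\pm1$ have densities

$$\exp\Big(\pm\theta_*\cdot\widehat H_\tau-\frac12\int_0^\tau\theta_*^\top M_s\theta_*\,ds\Big).\tag{4.3}$$

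If $\theta_*^\top M_s\theta_*$ equals a constant $\iota$, then the best guess of $\sigma$ at time $\tau$ is the sign of $\theta_*\cdot\widehat H_\tau$. Its error probability is $\Phi(-\sqrt{\iota\tau})$.

**Proof of (c).** If $\xi^1_t$ is Gaussian, the bounds in (b) coincide.

Otherwise, by (a), there is a vector $w$ with $w^\top Jw>w^\top\Sigma_1^{-1}w$. Take $A=\{-1,1\}$, $b^1=\chi(x)w$, $b^2=0$ and $c=1-a\chi(x)$. For $\mathcal S(J')$ we have $\iota=w^\top J'w$. Hence, as $R\to\infty$,

$$\mathcal V[J']\to\int_0^\infty2e^{-\tau}\,\Phi\big(-\sqrt{\tau\,w^\top J'w}\big)\,d\tau.$$

The right side is strictly decreasing in $w^\top J'w$. So, for large $R$, $\lim_nV_n^*\le\mathcal V[J]<\mathcal V[\Sigma_1^{-1}]$. ∎

## 5 Proof of Theorem 2.6

We use a sensor that is occasionally very precise, and whose second output shows when this happens.

Let $C(x^1,x^2)=(x^1,0)$ and $g=0$, and fix $r\in(0,1/2)$. Let $N_t,N'_t,e_t,\xi^2_t$ be standard normal variables. Let $\varrho_t$ equal $r^2$ with probability $r^2$, and 1 otherwise. All these variables are independent. Choose a smooth nonincreasing function $f:\mathbb R\to[r^2,1]$ with

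$$P(f(e_t)=r^2)=r,\qquad P(f(e_t)<1)=2r.$$

Define

$$\xi^1_t:=\varrho_tN_t,\qquad\eta_t:=(u_t,e_t),\qquad u_t:=f(e_t)N'_t.$$

These noises satisfy Assumption 2.2. As before, $s_1$ is the score of $\xi^1_t$.

An action is a pair $a=(a',a'')\in\{0,1\}\times\{-1,1\}$. Here $a'=1$ means probing, and $a''$ is a guess. For constants $\gamma,\rho>0$, let

$$b(x,a):=(\gamma a'\chi(x),\,0),\qquad c(x,a):=\rho a'+1-a''\chi(x).$$

We take $X_0$ as in the sign models of §4. Then $\theta_*\cdot h_t=\gamma a'_ts_1(\xi^1_t)$.

**Lemma 5.1.** (a) *Every $(\lambda,M)\in\mathcal K_0$ satisfies $\theta_*^\top M\theta_*\le16\gamma^2\lambda(a'=1)$.*

(b) *There is an absolute constant $c_1>0$ such that, for every $r$, some $(\lambda,M)\in\mathcal C$ satisfies $\lambda(a'=1)=r/2$ and $\theta_*^\top M\theta_*\ge c_1^2\gamma^2/4$.*

**Proof.** (a) It suffices to show that $E[\sum_{t<m}s_1(\xi^1_t)|O_{m-1}]$ has variance at most $16m$.

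Let $\mu_t$ and $\nu_t$ be bounded functions of the sequences $\varrho$ and $e$ such that $\mu_t+\nu_{t+1}-\nu_t=1$ for $t\le m-2$. Put

$$\Xi:=\sum_{t\le m-2}\mu_t\frac{N_t}{\varrho_t}+\sum_{t\le m-1}\nu_t\frac{N'_t}{f(e_t)}.$$

For a smooth compactly supported function $F$ of $O_{m-1}$, integration by parts gives

$$E\Big[F\sum_ts_1(\xi^1_t)\Big]=E\sum_t\frac{\partial F}{\partial D_t}=E[F\,\Xi].$$

The second equality is obtained conditionally on $\varrho$ and $e$. So the variance in question is at most

$$E\,\Xi^2=\sum_tE\frac{\mu_t^2}{\varrho_t^2}+\sum_tE\frac{\nu_t^2}{f(e_t)^2}.$$

Call $t\le m-2$ *narrow* if $\varrho_t=r^2$. Call it *removable* if it is narrow, has no narrow neighbor, and $f(e_t)=1$ or $f(e_{t+1})=1$. For each removable $t$, set $\nu_t:=-1$ if $f(e_t)=1$, and otherwise set $\nu_{t+1}:=1$. Set all remaining $\nu_t$ to 0. This determines the $\mu_t$.

Then $\mu_t=0$ for removable $t$, $\mu_t=1$ for the other narrow $t$, and $|\mu_t|\le3$ always. The probability that $t$ is narrow but not removable is at most $r^2(2r^2+4r^2)=6r^4$. Hence $E\,\Xi^2\le m(6r^4\cdot r^{-4}+9+1)=16m$.

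(b) Take $m=2$ and $a''_t=1$. Probe at time 0 if and only if $f(e_0)=r^2$, and do not probe at time 1. Then $\lambda(a'=1)=r/2$.

Let $\psi(z):=ze^{-z^2}$, let $\Omega_0$ be the event $\{f(e_0)=f(e_1)=r^2\}$, and put $F:=1_{\Omega_0}\psi(D_0/r^2)$. We have $P(\Omega_0)=r^2$. Given $\Omega_0$ and $\varrho_0$, the variable $D_0$ is $N(0,\varrho_0^2+2r^4)$.

Since $z\psi(z)>0$ for $z\ne0$, the function $\psi'$ has positive mean under every centered normal law. With $c_1:=E\psi'(\sqrt3N_0)$, the case $\varrho_0=r^2$ alone gives

$$E[Fs_1(\xi^1_0)]=r^{-2}E\big[1_{\Omega_0}\psi'(D_0/r^2)\big]\ge c_1r^2.$$

On the other hand, $|\psi|\le1$ and $\int\psi^2\le1$. Treating the two values of $\varrho_0$ separately, we get $EF^2\le r^2(r^2+r^2)=2r^4$. The Cauchy–Schwarz inequality now gives $2\,\theta_*^\top M\theta_*\ge\gamma^2c_1^2/2$. ∎

We return to the theorem, and work first in the sign model. Let $\bar E$ denote expectation under $(P_++P_-)/2$. For a $\mathcal K_0$-control put

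$$z:=\int_0^\infty e^{-\tau}\bar E\lambda_\tau(a'=1)\,d\tau.$$

By (4.3), the relative entropy of $P_\pm$ with respect to $P_\mp$ on $\mathcal F_\tau$ is $2E_\pm\int_0^\tau\theta_*^\top M_s\theta_*ds$. Let $d_\tau$ be the total variation distance between these two laws. Pinsker's inequality, averaged over the two signs, and Lemma 5.1(a) give

$$d_\tau^2\le16\gamma^2\,\bar E\int_0^\tau\lambda_s(a'=1)\,ds.$$

The mean of $a''\sigma$ at time $\tau$ is at most $d_\tau$. By Jensen's inequality and Fubini's theorem, $\int_0^\infty e^{-\tau}d_\tau\,d\tau\le4\gamma\sqrt z$. So every $\mathcal K_0$-control costs at least

$$1+\rho z-4\gamma\sqrt z\ \ge\ 1-4\gamma^2/\rho.\tag{5.1}$$

Now consider the following $\mathcal K$-control. Use the point in Lemma 5.1(b) until time $\tau_0:=\varepsilon/8$. From then on, do not probe, and guess the sign of $\theta_*\cdot\widehat H_{\tau_0}$. The cost is at most

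$$\rho r/2+2\tau_0+2\Phi\big(-c_1\gamma\sqrt{\tau_0}/2\big).\tag{5.2}$$

Choose $\gamma$ so that the last term is at most $\varepsilon/4$. Then take $\rho:=8\gamma^2/\varepsilon$, and choose $r$ with $\rho r\le\varepsilon/2$. The bound (5.1) is now $1-\varepsilon/2$, and (5.2) is at most $3\varepsilon/4$.

Finally, take $R$ so large that the sign model changes all costs by at most $\varepsilon/4$. Then $\mathcal V(\mathcal K)\le\varepsilon$ and $\mathcal V(\mathcal K_0)\ge1-\varepsilon$. Theorem 2.3 and Remark 3.7 give (a) and (b). ∎

## 6 Concluding remarks

The limiting system (1.2) still governs the problem at the critical scale, but in a new role. It determines how much the controller can learn about the vanishing terms in (1.3), and $\mathcal K$ is all that survives of its fine structure. The proof of (ii) also shows how to build nearly optimal policies: a slow controller solves the diffusion problem, and a fast one repeats short experiments.

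Some limitations should be noted. We obtain no rate of convergence. The optimal control in Theorem 2.3(a) is a wide-sense control. In general, $\mathcal K$ and $J$ are defined through experiments of unbounded length and are not given in closed form. The positivity of the densities is used in the change of measure and in Lemma 3.5, so compactly supported noise is not covered; nor is noise with infinite Fisher information. Finally, the proofs use the linearity of the limiting system, which makes successive blocks of data independent. The case of a nonlinear limiting system remains open.
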